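# Rank-by-Rank LP Rounding for the Metric k-Product Uncapacitated Facility Location Problem with Partial Service

Claude

*Autonomous unpublished manuscript*

**Abstract** In the metric $k$-product uncapacitated facility location problem, every open facility supplies one of $k$ products. Yang and Luo let each client receive all $k$ products or none, and they obtain the ratio $2k+1$ from a relaxation that omits the one-product rule. We ask whether this relaxation controls the cost of reaching *any $t$ distinct products*, for all $t$ at once. We show that it does. Every fractional opening vector can be rounded in polynomial time to at most one product per site, with no increase in opening cost. For every client and every $t$, the $t$th nearest product is then within 17 times the radius at which the fractional vector offers $t$ distinct products from distinct sites. The factor is 9 for 0–1 vectors, and no factor below 5 holds for all $k$, even on a line. As a consequence, we obtain a deterministic 7.68-approximation algorithm when each client's penalty is an arbitrary non-negative function of the number of products it receives. Finally, omitting the one-product rule from the integer program lowers its optimum by a factor of at most 3, which is tight as $k$ grows.

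**Keywords** $k$-product · Facility location · Partial service · LP-rounding · Approximation algorithm

**Mathematics Subject Classification** 90B80 · 90C10

## 1 Introduction

A facility location problem balances the cost of opening facilities against the cost of connecting clients to them. For metric service costs, Shmoys et al. [1] found the first constant approximation ratio, and Guha and Khuller [2] proved the hardness bound 1.463.

In the $k$-product problem, each client needs $k$ products and each site may supply only one. Huang and Li [3] gave a $(2k+1)$-approximation algorithm. Yang and Luo [4] kept this ratio, for fixed $k$, when clients may be rejected at a penalty. Their linear program lets a site supply several products and only asks each client to use distinct sites.

Without penalties, the $k$-product problem is a special case of data placement, in which every request names its product. For data placement, Baev et al. [5] obtained the ratio 10, Swamy [6] obtained 8, and Etesami [7] recently obtained $1+2e$. These algorithms keep the site constraints in their relaxations. Etesami [8] also gave a greedy 3-approximation algorithm when there are no opening costs and each client wants all products equally.

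In fault-tolerant facility location, a client needs a prescribed number of distinct facilities and does not care which. Byrka et al. [9] gave a 1.7245-approximation algorithm. Hajiaghayi et al. [10] gave a constant ratio for arbitrary weights on the distances to the first, second and later facilities.

In this paper, we consider service between the two extremes of [4]. A client may take any $t$ distinct products and pay a penalty that depends on $t$. We call this the $k$-product uncapacitated facility location problem with partial service ($k$-PUFLPPS). It contains both the problem of [4] and fault-tolerant facility location. The roundings above do not cover it. Data placement rounding treats each named request separately, while fault-tolerant rounding counts facilities that may all supply the same product.

Our main result, Theorem 1, rounds the relaxation of [4] at no extra opening cost and preserves the distance to the $t$th nearest product within a constant factor, for all clients and all $t$. It yields the ratio 7.68 for the metric $k$-PUFLPPS, with $k$ part of the input. To our knowledge, no constant was known for either statement. It also replaces the bound $2k+1$ on the integrality gap in [4] by a constant. We do not claim the best ratio for all-or-nothing service, where the stronger relaxations of [5–7] can be used.

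The key new step is that lower bounds on the number of distinct products in a laminar family of site sets can be rounded without any loss (Lemmas 2 and 3). In related work, Cooper and Živný [11] used flows for laminar cardinality costs, and Iwata and Yokoi [12] guaranteed prescribed numbers of colours when all colour lists are long.

Several other ingredients are borrowed. Greedy selection within geometric classes of radii, and the series behind the constant 9, follow Bajpai et al. [13]; see also [7]. Nesting the clusters is familiar from hierarchical clustering [14]. The random threshold comes from [1, 10], and the random shift of the radii from [15].

Section 2 formulates the problem. Section 3 proves the rounding theorem, and Sect. 4 derives the approximation algorithm. Section 5 gives the lower bound 5 and the tight factor 3. Section 6 lists the remaining questions.

## 2 The Formulation for the k-PUFLPPS

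We are given sites $I$, clients $J$ and products $[k]=\{1,\dots,k\}$. All finite data are rational, and we assume the following.

(a) Opening site $i$ for product $l$ costs $f_{li}\geqslant 0$.

(b) The service costs $c_{ij}\geqslant 0$, $i,j\in I\cup J$, are symmetric, satisfy the triangle inequality, and have $c_{ii}=0$.

(c) Client $j$ pays the penalty $e_j(\tau)\in[0,\infty]$ if it takes exactly $\tau\in\{0,\dots,k\}$ products.

(d) Some solution has finite cost.

A *plan* is a map $\varphi:I\to\{0\}\cup[k]$, where $0$ means closed. Its opening cost is $f(\varphi)=\sum_{i:\varphi(i)\ne0}f_{\varphi(i)i}$. Let $\varphi[S]$ be the set of products it supplies in $S\subseteq I$, and let $B(j,r)=\{i\in I: c_{ij}\leqslant r\}$. The distance from $j$ to its $t$th nearest product is
$$d_t(j,\varphi)=\min\{r: |\varphi[B(j,r)]|\geqslant t\},$$
with $\min\varnothing=\infty$. The goal is to minimize
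$$f(\varphi)+\sum_{j\in J}\min_{\tau}\Big(e_j(\tau)+\sum_{t=1}^{\tau}d_t(j,\varphi)\Big).$$

A *matching* $M$ is a set of pairs $(l,i)$ with distinct products and distinct sites. Put $c_j(M)=\sum_{(l,i)\in M}c_{ij}$. Let $y_{li}$ indicate that $i$ supplies $l$. For each matching with $e_j(|M|)<\infty$, let $x_{Mj}$ indicate that $j$ uses $M$. With $f(y)=\sum_{l,i}f_{li}y_{li}$, the problem becomes

$$\text{(P1)}\quad\min\ f(y)+\sum_{j}\sum_M\big(e_j(|M|)+c_j(M)\big)x_{Mj}\tag{1}$$
$$\text{s.t.}\quad\sum_M x_{Mj}=1,\quad\forall j;\tag{2}$$
$$\sum_{M\ni(l,i)}x_{Mj}\leqslant y_{li},\quad\forall l,i,j;\tag{3}$$
$$\sum_l y_{li}\leqslant1,\quad\forall i;\tag{4}$$
$$x_{Mj},\,y_{li}\in\{0,1\}.\tag{5}$$

Let (P2) be obtained by *deleting* (4) and replacing (5) by non-negativity, and let $Z_{\rm LP}$ be its optimum. If $e_j(k)=0$ and $e_j(\tau)=\infty$ for $0<\tau<k$, these are the programs (P1) and (P2) of [4]. Fault-tolerant facility location arises when each site can afford only its own private product and each $e_j$ is zero at one value and infinite elsewhere.

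Program (P2) can be solved in polynomial time even when $k$ is not fixed. For each $j$ and $\tau$, replace the variables $x_{Mj}$ with $|M|=\tau$ by their sum $z$ and their marginals $u_{li}\geqslant0$. Require the row and column sums of $u$ to be at most $z$ and its total to be $\tau z$. If $z>0$, flow integrality decomposes $u/z$, in polynomial time, into a convex combination of matchings of size $\tau$.

## 3 Rounding Algorithm for the Relaxation

Let $y\geqslant0$ be any rational vector, which need not satisfy (4). For $S\subseteq I$, define
$$\nu_y(S)=\max\Big\{\sum_{l\in[k],\,i\in S}u_{li}\ :\ 0\leqslant u\leqslant y,\ \ \sum_l u_{li}\leqslant1\ \ \forall i\in S,\ \ \sum_{i\in S}u_{li}\leqslant1\ \ \forall l\Big\}.$$
This maximum flow value is the fractional number of distinct products that $y$ offers from distinct sites of $S$. It is monotone in $S$. The fractional counterpart of $d_t$ is
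$$\rho_t(j,y)=\min\{r:\nu_y(B(j,r))\geqslant t\}.$$

The algorithm has integer parameters $b\geqslant2$ and $m\geqslant1$ with $b^m>2$, and a shift $\omega>0$. Put $R_s=\omega b^s$ for $s\in\mathbb Z$, and $R_{-\infty}=0$. The *scale* of $\rho\geqslant0$ is the least $s$ with $R_s\geqslant\rho$, and we write $\lceil\rho\rceil_\omega$ for this $R_s$.

The algorithm splits the scales into $m$ groups, finds one plan for each group, and merges these plans.

**Algorithm R**

**Step 1** Call $(j,t)\in J\times[k]$ a *requirement* if $\rho_t(j,y)<\infty$. Its ball is $B(j,\rho_t(j,y))$, and its scale is that of $\rho_t(j,y)$. Put each finite scale $s$ in group $s\bmod m$, and put $-\infty$ in group $0$.

**Step 2** For each group, start from the partition of $I$ into singletons, and treat the occurring scales of the group in increasing order. At scale $s$, unmark all parts and scan the requirements of scale $s$ in non-increasing order of $t$. If the current ball meets no marked part, replace the parts it meets by their union and mark this union. Call it a *cluster of scale $s$*.

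**Step 3** The clusters of group $q$ form a laminar family, that is, any two are nested or disjoint. Apply Lemma 3 below to this family to obtain a plan $\varphi_q$. If $m=1$, output $\varphi_0$ and stop.

**Step 4** Start from the plan $\varphi$ that closes all sites. Scan all clusters in non-increasing order of scale. For a cluster $S$ of group $q$, apply Lemma 4 below with $\psi=\varphi_q$ until $|\varphi[S]|\geqslant|\varphi_q[S]|$. Output $\varphi$.

We now analyze the steps in turn. Put $\lambda=1/(1-2b^{-m})$.

**Lemma 1** *The clusters of scale $s$ are pairwise disjoint and have diameter at most $2\lambda R_s$. The ball of each requirement $(j,t)$ meets a cluster $S$ of the same scale with $\nu_y(S)\geqslant t$.*

*Proof* A marked part is not merged again at the same scale, which gives disjointness. Clusters of scale $-\infty$ have diameter zero. A cluster of finite scale $s$ is a union of parts that meet one ball of diameter at most $2R_s$. Each of these parts is a singleton or a cluster of scale at most $s-m$. By induction, the diameter is at most $2R_s+4\lambda b^{-m}R_s=2\lambda R_s$.

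A requirement $(j,t)$ either creates a cluster or meets one created by a requirement $(j',t')$ with $t'\geqslant t$. Every cluster contains the ball that created it, so the last claim follows. □

The next lemma restores constraint (4). For a vector $z$, write $z_l(S)=\sum_{i\in S}z_{li}$ and
$$g(S,z)=\sum_l\min\{1,z_l(S)\}=\sum_{i\in S}\sum_l z_{li}-\sum_l\big(z_l(S)-1\big)^+.\tag{6}$$

**Lemma 2** *For every laminar family $\mathcal L$ on $I$, there is a vector $z$ with $0\leqslant z\leqslant y$ and $\sum_l z_{li}\leqslant1$ for all $i$, such that $g(S,z)\geqslant\nu_y(S)$ for all $S\in\mathcal L$.*

*Proof* Among the vectors satisfying the first two conditions, choose $z$ to maximize $\sum_{S\in\mathcal L}g(S,z)$. Fix $S\in\mathcal L$. Form a digraph on $S\cup[k]$ with an arc $i\to l$ if $z_{li}<y_{li}$ and an arc $l\to i$ if $z_{li}>0$. The *sources* are the sites with $\sum_l z_{li}<1$ and the products with $z_l(S)>1$. The *targets* are the products with $z_l(S)<1$.

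Suppose that some target is reachable from a source, and take a shortest such path. Its inner products have $z_l(S)=1$. Add $\varepsilon$ to $z_{li}$ on its arcs $i\to l$, and subtract $\varepsilon$ on its arcs $l\to i$. For small $\varepsilon>0$, the vector remains feasible and no site loses total mass. The value $z_l(S)$ rises for the target and stays at most 1. If the path starts at a product, $z_l(S)$ falls for that product and stays above 1. It is unchanged for all other products.

Hence $g(S,z)$ increases, and $g(S',z)$ does not decrease if $S'\supseteq S$ or $S'\cap S=\varnothing$. For $S'\subseteq S$, consider the right-hand side of (6). Its first sum does not decrease. A product that gains mass at some site satisfies $z_l(S')\leqslant z_l(S)\leqslant1$ afterwards, so no term of the second sum increases. By laminarity, these cases cover $\mathcal L$, which contradicts the choice of $z$.

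Thus the set $X$ of vertices reachable from the sources contains no target. It has three further properties:

- Products in $X$ have $z_l(S)\geqslant1$, and the other products have $z_l(S)\leqslant1$.
- Each site of $S\setminus X$ has total mass 1, all of it on products outside $X$.
- If $i\in S\cap X$ and $l\notin X$, then $z_{li}=y_{li}$.

Therefore
$$g(S,z)=|[k]\cap X|+|S\setminus X|+\sum_{l\notin X,\ i\in S\cap X}y_{li}.$$
Let $u$ be feasible in the definition of $\nu_y(S)$. The three terms bound, respectively, its mass on the pairs with $l\in X$, on the pairs with $i\notin X$, and on the remaining pairs. Hence $\nu_y(S)\leqslant g(S,z)$. □

A lower bound on the number of distinct products couples $k$ different flows, so it is not directly a network constraint. We express it instead as an upper bound on the number of sites that are closed or repeat a product.

**Lemma 3** *For every laminar family $\mathcal L$ on $I$, we can find in polynomial time a plan $\varphi$ that uses only pairs with $y_{li}>0$ and satisfies $f(\varphi)\leqslant f(y)$ and $|\varphi[S]|\geqslant\lfloor\nu_y(S)\rfloor$ for all $S\in\mathcal L$.*

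*Proof* We may assume that $\mathcal L$ contains $I$ and all singletons, but not $\varnothing$. Let $S^+$ be the parent of $S\neq I$ in $\mathcal L$. Build a network with a sink, a node of supply 1 for each site, and a node $(S,l)$ for each $S\in\mathcal L$ and $l\in\{0\}\cup[k]$. Its arcs are:

- $i\to(\{i\},0)$, and $i\to(\{i\},l)$ of cost $f_{li}$ whenever $y_{li}>0$;
- $(S,l)\to(S,0)$ for each $l\in[k]$;
- an *exit arc* from each $(S,l)$ to $(S^+,l)$, or to the sink if $S=I$. Its capacity is 1 for $l\in[k]$ and $|S|-\lfloor\nu_y(S)\rfloor$ for $l=0$.

Unspecified costs are zero, and unspecified capacities are infinite.

Take $z$ from Lemma 2. Send $z_{li}$ from $i$ to $(\{i\},l)$, and send the rest of its supply to $(\{i\},0)$. For $l\in[k]$, send $\min\{1,z_l(S)\}$ along the exit arc of $(S,l)$, and send the remaining inflow to $(S,0)$. This remainder is non-negative because $\min\{1,\cdot\}$ is subadditive.

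In any flow, the $k+1$ exit arcs of $S$ together carry exactly $|S|$ units. In our flow, the exit arc of $(S,0)$ therefore carries $|S|-g(S,z)\leqslant|S|-\nu_y(S)$. So this flow is feasible, and it costs $f(z)\leqslant f(y)$.

Compute an integral minimum-cost flow, and set $\varphi(i)=l$ if $i$ sends its unit to $(\{i\},l)$. Then $f(\varphi)\leqslant f(y)$. For each $S$, the capacities force at least $\lfloor\nu_y(S)\rfloor$ of its exit arcs with $l\in[k]$ to carry flow. Tracing such a unit backwards leads to a site of $S$ that supplies $l$. □

**Lemma 4** *Let $\varphi$ and $\psi$ be plans with $|\varphi[S]|<|\psi[S]|$. In polynomial time, we can replace $\varphi(i)$ by $\psi(i)$ at some sites of $S$ so that $\varphi[S]$ gains a product and loses none.*

*Proof* Choosing one supplier in $S$ for each product gives a matching $M$ from $\varphi$ and a larger matching $N$ from $\psi$. Then $M\triangle N$ contains an $M$-augmenting path. The augmented matching covers all products of $M$ and one more. Set $\varphi(i)=l$ for each of its pairs $(l,i)$. □

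**Lemma 5** *Algorithm R runs in polynomial time. Its output $\varphi$ uses only pairs with $y_{li}>0$ and has $f(\varphi)\leqslant mf(y)$. For each requirement $(j,t)$, with $\rho=\rho_t(j,y)$,*
$$d_t(j,\varphi)\leqslant\rho+\gamma\lceil\rho\rceil_\omega,\qquad\text{where }\gamma=\begin{cases}2\lambda,&m=1,\\ 2\lambda b/(b-1),&m\geqslant2.\end{cases}\tag{7}$$

*Proof* There are at most $k|J|$ requirements, clusters and non-empty groups. Each cluster needs at most $k$ applications of Lemma 4. This gives the running time. Every pair used by $\varphi$ is used by some $\varphi_q$, which gives the claims on the support and the cost.

Let $(j,t)$ have scale $s$, and let $S$ be the cluster from Lemma 1. All sites of $S$ lie within $\rho+2\lambda R_s$ of $j$. By Lemma 3, the plan of its group supplies at least $t$ products in $S$. This settles $m=1$.

For $m\geqslant2$, the clusters of scale $s$ are disjoint, so $|\varphi[S]|\geqslant t$ when Step 4 finishes that scale. Follow a supplier of one of these products through the later scales $s'<s$. If the current supplier lies in no cluster of scale $s'$, it is unchanged. Otherwise, by Lemma 4, the product is still supplied in that cluster when scale $s'$ is finished. The supplier thus moves by at most $2\lambda R_{s'}$. In the end, each of the $t$ products is supplied within distance
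$$\rho+2\lambda\sum_{s'\leqslant s}R_{s'}=\rho+\frac{2\lambda b}{b-1}R_s$$
of $j$. □

**Theorem 1** *For metric service costs and any rational $y\geqslant0$, we can find in polynomial time a plan $\varphi$ with*
$$f(\varphi)\leqslant\mu f(y)\qquad\text{and}\qquad d_t(j,\varphi)\leqslant\kappa\,\rho_t(j,y)\quad\text{for all }j\in J,\ t\in[k],$$
*in each of the following cases:*

(a) $\mu=1$ *and* $\kappa=17$;

(b) $\mu=m$ *and* $\kappa=1+8/(1-2^{1-m})$*, for any integer* $m\geqslant2$;

(c) $\mu=1$ *and* $\kappa=9$*, provided that $y$ is a 0–1 vector.*

*Proof* Apply Lemma 5 with $\omega=1$, and use $\lceil\rho\rceil_\omega\leqslant b\rho$. For (a), take $m=1$ and $b=4$, so that $\gamma=4$. For (b), take $b=2$, so that $\gamma=4\lambda$.

For (c), take $b=2$ and choose $m\geqslant2$ larger than the difference of any two occurring finite scales. Each group then has at most one finite scale, so clusters are formed from parts of diameter zero. Lemmas 1 and 5 therefore hold with $\lambda=1$. Since $\varphi$ uses only pairs with $y_{li}=1$, we have $f(\varphi)\leqslant f(y)$. □

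## 4 Approximation Algorithm for the k-PUFLPPS

Let $(x,y)$ be optimal for (P2). For each client $j$, let $M_j$ be a random matching that equals $M$ with probability $x_{Mj}$. Let $a_{tj}$ be the $t$th smallest distance from $j$ to a site of $M_j$, with $a_{tj}=\infty$ if $t>|M_j|$. For $\alpha\in(0,1]$, define
$$r_{tj}(\alpha)=\min\{r\in[0,\infty]:\Pr[a_{tj}\leqslant r]\geqslant\alpha\},\qquad \tau_j(\alpha)=\max\{\tau:\Pr[|M_j|\geqslant\tau]\geqslant\alpha\}.$$
Note that $r_{tj}(\alpha)$ is finite exactly when $t\leqslant\tau_j(\alpha)$.

**Algorithm A**

**Step 1** Solve (P2). Let $\mathcal A$ consist of 1 and all values $\Pr[a_{tj}\leqslant c_{ij}]$ that lie in $[1/10,1]$. Let $\Omega$ consist of 1 and all positive service costs.

**Step 2** For each $\alpha\in\mathcal A$ and $\omega\in\Omega$, run Algorithm R on $y/\alpha$ with $b=m=3$ and shift $\omega$.

**Step 3** Output the plan of least total cost.

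**Lemma 6** *For $t\leqslant\tau_j(\alpha)$, we have $\rho_t(j,y/\alpha)\leqslant r_{tj}(\alpha)$. Moreover,*
$$\int_0^1\Big(e_j(\tau_j(\alpha))+\sum_{t\leqslant\tau_j(\alpha)}r_{tj}(\alpha)\Big)\,{\rm d}\alpha=\sum_M\big(e_j(|M|)+c_j(M)\big)x_{Mj}.\tag{8}$$

*Proof* Condition on the event $a_{tj}\leqslant r_{tj}(\alpha)$, which has probability at least $\alpha$. Let $u$ be the expected incidence vector of the $t$ pairs of $M_j$ nearest to $j$. It is a fractional matching of size $t$ in $B(j,r_{tj}(\alpha))$, and (3) gives $u\leqslant y/\alpha$. This proves the first claim.

If $\alpha$ is uniform on $(0,1]$, then $\tau_j(\alpha)$ has the distribution of $|M_j|$, and $r_{tj}(\alpha)$ has that of $a_{tj}$. Since $c_j(M_j)$ is the sum of the finite $a_{tj}$, identity (8) follows by linearity of expectation. □

**Theorem 2** *For every feasible instance of the metric $k$-PUFLPPS, Algorithm A finds a plan of total cost at most $7.68\,Z_{\rm LP}$. It is deterministic and runs in polynomial time, with $k$ part of the input.*

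*Proof* The sets $\mathcal A$ and $\Omega$ have polynomial size. For $b=m=3$, we have $\gamma=81/25$. By Lemmas 5 and 6, the plan computed for $(\alpha,\omega)$ costs at most
$$U(\alpha,\omega)=\frac{3f(y)}{\alpha}+\sum_j\Big(e_j(\tau_j(\alpha))+\sum_{t\leqslant\tau_j(\alpha)}\big(r_{tj}(\alpha)+\gamma\lceil r_{tj}(\alpha)\rceil_\omega\big)\Big).$$

Consider any $\alpha\in[1/10,1]$ and $\omega>0$. Raising $\alpha$ to the least element of $\mathcal A$ that is at least $\alpha$ changes no $r_{tj}$ and no $\tau_j$. Next, lower $\omega$ until the grid $\{\omega3^s\}$ first meets $\Omega$. Each finite $r_{tj}$ is a service cost, so no $\lceil r_{tj}\rceil_\omega$ increases. The grid is now that of an element of $\Omega$. Hence the output costs at most $U(\alpha,\omega)$ for *every* such pair.

Now choose $\alpha$ uniformly from $[1/10,1]$. Independently, let $\omega=3^\theta$ with $\theta$ uniform on $[0,1)$. Then
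$$\mathbb E[1/\alpha]=\frac{10}{9}\ln10,\qquad \mathbb E\lceil r\rceil_\omega=r\int_0^13^\theta\,{\rm d}\theta=\frac{2r}{\ln3}.$$
The integrand in (8) is non-negative, so
$$\mathbb E\,U\leqslant\frac{10\ln10}{3}f(y)+\frac{10}{9}\Big(1+\frac{162}{25\ln3}\Big)\big(Z_{\rm LP}-f(y)\big).$$
The two coefficients are $7.675\ldots$ and $7.664\ldots$, and the theorem follows. □

## 5 The Cost of the One-Product Constraint

In this section $y$ is a 0–1 vector, so any loss comes from constraint (4) alone. The *list* of site $i$ is $\{l:y_{li}=1\}$. A plan or matching is *admissible* if it uses only pairs with $y_{li}=1$.

**Theorem 3** *For every $k\geqslant3$, there are an instance on the real line and a 0–1 vector $y$ for which the conclusion of Theorem 1 requires $\kappa\geqslant5-2^{3-k}$, whatever the value of $\mu$.*

*Proof* Let $n=k-2$, and name the products $\oplus,\ominus,1,\dots,n$. Put $p_s=4-2^{2-s}$ for $0\leqslant s\leqslant n+1$. Create the following sites:

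- a site $i_0$ at $p_0=0$ with list $\{\oplus,\ominus\}$;
- a site $i_s$ at $p_s$ with list $\{\oplus,s\}$, for $1\leqslant s\leqslant n$;
- a site $i_{n+1}$ at $p_{n+1}$ with list $\{\oplus\}$;
- a site at $p_s$ with list $\{l\}$, for each $0\leqslant s<l\leqslant n$.

For $0\leqslant s\leqslant n$, place a client $j_s$ midway between $p_s$ and $p_{s+1}$, at distance $2^{-s}$ from both. Add the mirror image of every site and client with positive position, with $\ominus$ in place of $\oplus$. Let $f_{li}=1-y_{li}$. Then $f(y)=0$, so only admissible plans qualify. Suppose that one achieves $\kappa<5$.

Let $1\leqslant s\leqslant n$. Within distance $2^{-s}$, client $j_s$ can match $s$ to $i_s$, match $\oplus$ to $i_{s+1}$, and match $s+1,\dots,n$ to sites at $p_s$. Hence $\rho_{n-s+2}(j_s,y)\leqslant2^{-s}$. The point $p_{s-1}$ is at distance $5\cdot2^{-s}$ from $j_s$, so the plan supplies $n-s+2$ products at positions at least $p_s$. The lists there contain only $\oplus,s,\dots,n$, and only the list of $i_s$ contains $s$. Thus $i_s$ supplies $s$. The same holds for its mirror image.

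By symmetry, assume that $i_0$ does not supply $\oplus$. Then $\oplus$ can be supplied only at $p_{n+1}=4-2^{1-n}$. The client at $-1$ has $\rho_k=1$, since it can take $\ominus$ at $-2$ and all other products at $0$. For this client, $d_k\geqslant5-2^{1-n}$. □

For sums of distances, the constant is smaller and can be determined exactly. The upper bound below is an existence statement. Its proof uses rising prices, as in the auction of Demange et al. [16].

**Theorem 4** *For metric service costs and every 0–1 vector $y$, there is an admissible plan $\varphi$ such that*
$$\sum_{t=1}^{|M|}d_t(j,\varphi)\leqslant3c_j(M)\tag{9}$$
*for every client $j$ and every admissible matching $M$. Hence deleting (4) from (P1) lowers its optimum by a factor of at most 3. For every $k$, this factor is at least $3-4/\sqrt k$ on some instance with all-or-nothing service.*

*Proof* Fix $\varepsilon\in(0,1]$. Let $\Delta$ be the largest service cost, and put $\Lambda=k(\Delta+1)+1$. Let $\delta_l(i)$ be the distance from $i$ to the nearest current supplier of $l$, or $\Lambda$ if there is none.

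Start with all sites closed and all prices $h_i=0$. While some pair with $y_{li}=1$ has $h_i<\delta_l(i)$, choose such a pair with the least $h_i$, set $\varphi(i)=l$, and raise $h_i$ by $\varepsilon$. Prices stay below $\Lambda+\varepsilon$, so the process stops. At the end, closed sites have price zero, and:

(i) $\delta_l(i)\leqslant h_i$ whenever $y_{li}=1$;

(ii) $\min\{h_i,h_{i'}\}\leqslant c_{ii'}+\varepsilon$ whenever distinct sites $i,i'$ supply the same product;

(iii) $h_i\leqslant h_{i'}+c_{ii'}+\varepsilon$ whenever $\varphi(i)$ is in the list of $i'$.

Property (i) is the stopping rule. For (ii), consider the later of the final assignments of $i$ and $i'$. For (iii), consider the moment just before the final assignment $\varphi(i)=l$. If $h_{i'}+c_{ii'}<h_i$ at that moment, then $\delta_l(i')\geqslant\delta_l(i)-c_{ii'}>h_{i'}$, and $(l,i')$ would have been preferred. Afterwards, $h_{i'}$ can only rise.

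Fix $j$ and $M$. Let $T$ be the set of sites of $M$, let $\sigma(i)$ be the product matched to $i$, and write $a_i=c_{ij}$. For each product in $\varphi[T]$, order its suppliers in $T$ by non-increasing price and call the first its *leader*. The other $|M|-|\varphi[T]|$ sites of $T$ are *spare*.

From each spare site $i_0$, form a chain $i_0,i_1,\dots,i_p$ in which $i_{s+1}$ is the leader of $\sigma(i_s)$, stopping when $\sigma(i_p)\notin\varphi[T]$. The successor map is injective and never returns a spare site, so the chains are finite and disjoint. Their final products, together with $\varphi[T]$, are $|M|$ distinct products.

By (ii) and (iii), $h_{i_p}\leqslant k(\Delta+\varepsilon)<\Lambda$. By (i) and (iii), the product $\sigma(i_p)$ is therefore supplied at a distance from $j$ of at most
$$a_{i_p}+h_{i_p}\leqslant(a_{i_0}+h_{i_0})+\sum_{s=1}^p(2a_{i_s}+\varepsilon).\tag{10}$$

Serve each product of $\varphi[T]$ from the last of its ordered suppliers, and add (10) over all chains. A closed site $i\in T$ contributes $a_i$. Now let $v_1,\dots,v_n$ be the ordered suppliers in $T$ of one product. By (ii), $h_{v_s}\leqslant a_{v_s}+a_{v_{s-1}}+\varepsilon$ for $s\geqslant2$. These sites thus contribute at most
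$$a_{v_n}+(2a_{v_1}+\varepsilon)+\sum_{s=2}^n\big(2a_{v_s}+a_{v_{s-1}}+\varepsilon\big)=3\sum_{s=1}^na_{v_s}+n\varepsilon.$$
This proves (9) up to an additive $k\varepsilon$. There are finitely many plans, so one of them occurs for arbitrarily small $\varepsilon$ and satisfies (9) exactly. Applying this to an optimal solution of (P1) without (4) gives the factor 3.

For the lower bound, let $n=\lceil\sqrt k\rceil$. The clients are the $(n-1)$-subsets $Q$ of $[k]$. Each $n$-subset of $[k]$ is the list of one site, and each $(n-1)$-subset is the list of $n-1$ sites. Client $Q$ is at distance 1 from the sites whose lists contain $Q$, and at distance 3 from the others. Any two sites, and any two clients, are at distance 2. Listed pairs open for free, and the other pairs cost $3k|J|$. Each client takes all $k$ products or pays $3k$.

Without (4), client $Q$ takes each $l\notin Q$ from the site with list $Q\cup\{l\}$, and takes the products of $Q$ from the sites with list $Q$. The optimum is $k|J|$.

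In an admissible plan, a site with list $L$, $|L|=n$, that supplies $l$ offers a product outside $Q$ at distance 1 only to the client $Q=L\setminus\{l\}$. The average number of products at distance 1 from a client is therefore at most
$$n-1+\binom kn\Big/\binom k{n-1}\leqslant n-1+\frac kn\leqslant2\sqrt k.$$
Hence every admissible plan costs at least $(3k-4\sqrt k)|J|$. Every other plan costs at least $3k|J|$. □

## 6 Concluding Remarks

For metric service costs, the relaxation of Yang and Luo controls every rank of every client's service up to a constant factor, although it ignores the one-product rule. This gives a constant approximation ratio for arbitrary non-negative penalties on the number of products received.

Two constants remain undetermined. With no loss in opening cost, the best factor in Theorem 1 lies between 5 and 17, and between 5 and 9 for 0–1 vectors. By Theorems 2 and 4, the supremum over $k$ of the integrality gap of (P2) for partial service lies between 3 and 7.68.
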